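# Global Optima of Over-parameterized Two-layer ReLU Networks: Exact Norm, Benign Overfitting and a Polynomial-time Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the global minimizers of weight decay training for two-layer ReLU networks of unrestricted width. The data are $n$ Gaussian inputs in dimension $d$, with $d\ll n\le d^2/\log^4 d$. The labels come from an arbitrary teacher network of norm $o(\sqrt{n/d})$, plus independent noise of variance $\tau^2$. We prove that the minimum norm needed to interpolate is $(1+o(1))(\tau/c_*)\sqrt{n/d}$, where $c_*=\sqrt2\,\Gamma(3/4)/\Gamma(1/4)$. We then prove that every minimum norm interpolant overfits benignly: it fits the noise exactly, yet its prediction on a new input converges in probability to the teacher's. For random labels, we give a polynomial-time algorithm that comes within a factor $1+\varepsilon$ of the global optimum. For positive weight decay, we obtain a soft-thresholding formula. These results follow from a norm-based generalization bound with the optimal constant and a construction that attains it.

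## 1. Introduction

Over-parameterized neural networks can fit noisy data exactly and still predict well. A common explanation is that training selects weights of small norm. Ergen and Pilanci (2021) used convex duality to describe the two-layer ReLU networks of smallest norm. Their description is explicit for one dimensional data, rank-one data, and whitened data with $n\le d$. It leaves open the high dimensional case with many more samples than features. There one would like to know the optimal value, whether it can be reached efficiently, and whether the optimal network generalizes.

In this paper, we address these three questions for Gaussian inputs, at sample sizes from just above $d$ to just below $d^2$. The results concern the true global optimum, with both layers optimized and no restriction on the width.

### 1.1 Related work

Pilanci and Ergen (2020) gave an exact convex formulation whose size is exponential in the rank of the data. Wang and Pilanci (2023) showed that approximation within a small constant factor is NP-hard in the worst case. For Gaussian data with $n$ proportional to $d$, Kim and Pilanci (2024) obtained a factor $O(\sqrt{\log n})$ in polynomial time. Bubeck et al. (2020) memorized labels to fixed accuracy with a norm that is optimal up to logarithms. Akiyama and Suzuki (2021) and Wang et al. (2022) studied the recovery of planted neurons.

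The norm-based bounds of Bach (2017) give consistency when the norm is $o(\sqrt{n/d})$, which is too small to fit noise. Benign overfitting is known for linear models (Bartlett et al., 2020), for linearized networks (Montanari and Zhong, 2022), and for classification with $d\gg n$ (Frei et al., 2022; Kornowski et al., 2023). It fails for minimum norm ReLU networks when $d=1$ (Joshi et al., 2024). To our knowledge, it has not been proved for the minimum norm two-layer network when $n\gg d$.

We build on several known ideas.

- Koehler et al. (2021) proved benign overfitting in Gaussian linear models by matching a sharp uniform bound with the norm of an interpolant. Zhou et al. (2023) extended that bound to losses with a Lipschitz square root. We follow this strategy for ReLU features, which are not Gaussian.
- Our Gaussian replacement is related to those of Hu and Lu (2023) and Montanari and Saeed (2022). It uses Stein kernels as in Chatterjee (2009).
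- The constant $c_*$ comes from the spin glass formula of Chen and Sen (2017). Subag (2021) showed how to attain such ground states under a concavity condition.
- Our algorithm also draws on the semidefinite random walks of Bansal (2010), the control of projections in Montanari and Zhou (2024), and ellipsoid fitting (Saunderson et al., 2012).

### 1.2 Our contributions

- We prove a generalization bound for all two-layer ReLU networks whose constant is optimal (Theorem 1).
- We give a polynomial-time algorithm that interpolates any label vector without dominant entries, at the norm matching this bound (Theorem 2).
- We determine the minimum interpolation norm and prove that every minimizer overfits benignly (Theorem 3). For random labels, the algorithm is globally optimal up to a factor $1+\varepsilon$ (Corollary 1).
- We determine the training error, norm and test error of the global minimizers under positive weight decay (Theorem 4).

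### 1.3 Overview of our results

Our central question is the following. *Does minimizing the norm, by itself, make an interpolating network generalize?*

Put $t=c_*\sqrt{d/n}\times(\text{norm of the network})$. Up to a truncation and vanishing terms, we show that every network satisfies
$$\sqrt{\tau^2+\text{excess test error}}\ \le\ \sqrt{\text{training error}}+t .$$
We also construct an interpolant with $t=\tau+o(1)$. Hence a minimum norm interpolant has vanishing excess test error. This argument needs the constants in the bound and in the construction to agree exactly.

**Notation:** We write $(x)_+=\max\{x,0\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Limits are taken as $d\to\infty$. "With high probability" means with probability tending to one, and $o_P(1)$ denotes convergence to zero in probability.

### 1.4 Organization of the paper

Section 2 gives the setting and two geometric lemmas. Section 3 states the main results, Section 4 treats positive weight decay, and Section 5 compares with kernel methods. Section 6 concludes. All proofs are in the Appendix.

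## 2. Preliminaries

A network of arbitrary finite width $m$, and its cost, are
$$f(a)=w_0+\sum_{j=1}^m w_j\,(a^Tu_j+b_j)_+,\qquad \operatorname{cost}(f)=\sum_{j=1}^m|w_j|\,\|u_j\| .$$
The cost is the minimum of the weight decay penalty $\frac12\sum_{j\ge1}(w_j^2+\|u_j\|^2)$ over rescalings of the neurons. Biases are not penalized. For a data matrix $A\in\mathbb R^{n\times d}$ with rows $a_i$ and labels $y$, the minimum norm problem is
$$P^*=\min_f\ \operatorname{cost}(f)\quad\text{s.t.}\quad f(A)=y. \tag{1}$$

**Assumption 1.** The entries of $A$ are i.i.d. $N(0,1)$, $n/d\to\infty$, and $n\le d^2/\log^4d$.

**Assumption 2.** The labels are $y_i=f_\star(a_i)+\xi_i$. The teacher $f_\star$ is a nonrandom network, which may depend on $d$, with $\operatorname{cost}(f_\star)=o(\sqrt{n/d})$. The $\xi_i$ are i.i.d. and independent of $A$. Their law is fixed, with mean zero and variance $\tau^2\in(0,\infty)$, and $\max_i|\xi_i|=o_P(\sqrt{n/d})$.

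The last condition always holds for bounded noise, and it holds for Gaussian noise when $n\gg d\log d$. Nothing is assumed about the number, signs or separation of the teacher's neurons.

We define the root mean square training error and the excess test error by
$$\widehat L(f)=\frac{\|f(A)-y\|}{\sqrt n},\qquad \mathcal E(f)=\mathbb E_{a\sim N(0,I_d)}\min\{(f(a)-f_\star(a))^2,\,1\}.$$
The truncation level $1$ can be replaced by any constant.

### 2.1 The width of the rectified ellipsoid

In the duality of Ergen and Pilanci (2021), a dual vector $v$ is constrained through $\max_{\|u\|\le1}|v^T(Au)_+|$. This is the width of their *rectified ellipsoid* in the direction $v$. Its Gaussian analogue is the maximum of a Gaussian process on the sphere.

Let $Z,Z'$ be standard normal variables with correlation $q$. Gaussian integration by parts gives
$$\frac{d^2}{dq^2}\,\mathbb E\,(Z-b)_+(Z'-b)_+=\frac{e^{-b^2/(1+q)}}{2\pi\sqrt{1-q^2}}\le\nu(q)^2,\qquad \nu(q):=\frac{(1-q^2)^{-1/4}}{\sqrt{2\pi}}. \tag{2}$$
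We set
$$c_*=\int_0^1\nu(q)\,dq=\frac{\sqrt2\,\Gamma(3/4)}{\Gamma(1/4)}\approx0.478 .$$

**Lemma 1.** *Let $\zeta(q)=\sum_{p\ge2}\gamma_p^2q^p$ satisfy $\zeta''\le\nu^2$ on $[0,1)$. Let $H$ be a centered Gaussian process on the unit sphere of $\mathbb R^N$ with covariance $\zeta(u^Tu')$. Then $\mathbb E\sup H\le(c_*+o(1))\sqrt N$ as $N\to\infty$, uniformly in $\zeta$.*

The proof uses the concavity of $1/\nu$. This property of the ReLU is the reason our bound and our construction meet.

### 2.2 Attainable variance profiles

Let $\bar a_i=a_i/\|a_i\|$ and $\mathcal S_K=\{S:\ 0\preceq S\preceq KI_d,\ \operatorname{tr}S=d\}$.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are $K,\eta_0>0$ such that, under Assumption 1, the following holds with high probability. For every $\Delta\in\mathbb R^n$ with $\|\Delta\|\le(2-\varepsilon)\sqrt d$ and $\|\Delta\|_\infty\le\eta_0$, some $S\in\mathcal S_K$ satisfies*
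$$\bar a_i^TS\bar a_i=1+\Delta_i\quad\text{for all } i.$$

Thus, when a neuron takes a Gaussian step, we can prescribe the variances of all $n$ preactivations separately, within a Euclidean budget.

## 3. Main Results

### 3.1 A sharp generalization bound

**Theorem 1.** *Under Assumptions 1 and 2, simultaneously for all networks $f$,*
$$\sqrt{\tau^2+\mathcal E(f)}\ \le\ \widehat L(f)+c_*\sqrt{d/n}\,\operatorname{cost}(f)+o_P(1).$$

The main obstacle is that the output of a network need not be close to Gaussian. We divide all networks into a small number of families. Within each family, the outputs become jointly Gaussian after conditioning on a common low dimensional projection of the input.

### 3.2 A polynomial-time construction

**Theorem 2.** *For every $\varepsilon>0$ there are $\eta>0$ and a randomized polynomial-time algorithm with the following property. Under Assumption 1, with high probability over $A$, for every $y\in\mathbb R^n$ the algorithm returns, with probability $1-o(1)$, a network with $f(A)=y$ and*
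$$\operatorname{cost}(f)\le\frac{1+\varepsilon}{c_*}\max\Big\{\frac{\|y\|}{\sqrt d},\ \frac{\|y\|_\infty}{\eta}\Big\}.$$

Here the labels may depend on $A$ arbitrarily. Running time counts real arithmetic operations, eigendecompositions and Gaussian draws. The algorithm averages neurons from the sampler below and then repeats on the residual. In the sampler, $T$ is a constant and $p_s$ is the $N(0,s)$ density.

> **Algorithm 1 (one neuron).** The input is $r\in\mathbb R^n$ with $\|r\|\le\sqrt d$ and $\|r\|_\infty\le\eta$. Set $u_0=0$. For $t=0,\dots,T-1$:
> 1. Put $z_{t,i}=\sqrt d\,\bar a_i^Tu_t$ and $h_t=p_{1-t/T}/\nu(t/T)$.
> 2. Put $\Delta_{t,i}=2(1-\varepsilon)\,r_i\,h_t(z_{t,i})$. If $\|\Delta_t\|>(2-\varepsilon)\sqrt d$, reset $\Delta_t=0$.
> 3. Find $S_t\in\mathcal S_K$ with $|\bar a_i^TS_t\bar a_i-1-\Delta_{t,i}|\le1/d$ for all $i$.
> 4. Draw $u_{t+1}\sim N(u_t,\ S_t/(Td))$.
>
> Return $u_T$.

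### 3.3 The minimum norm interpolant

**Theorem 3.** *Under Assumptions 1 and 2,*
$$P^*=(1+o_P(1))\,\frac{\tau}{c_*}\sqrt{\frac nd}.$$
*Moreover, for each fixed $\gamma\ge1$, all interpolants with $\operatorname{cost}(f)\le\gamma P^*$ simultaneously satisfy*
$$\mathcal E(f)\le(\gamma^2-1)\tau^2+o_P(1).$$
*In particular, every minimizer of (1) has $\mathcal E(f)=o_P(1)$.*

For teachers of bounded cost, consistency therefore begins as soon as $n/d\to\infty$, which is necessary even for linear teachers. Theorem 3 also shows that $c_*$ cannot be lowered in Theorem 1.

**Corollary 1.** *Under Assumptions 1 and 2 with $f_\star=0$, for example for random $\pm1$ labels, and for every fixed $\varepsilon>0$, an interpolant of cost at most $(1+\varepsilon)P^*$ can be found in polynomial time with high probability.*

## 4. Regularized ReLU Networks

We now consider, for $\beta>0$,
$$\min_f\ \tfrac12\|f(A)-y\|^2+\beta\operatorname{cost}(f). \tag{3}$$

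**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that $\beta/(c_*\sqrt{nd})\to\lambda\in[0,\infty)$. Then every global minimizer of (3) satisfies, in probability,*
$$\widehat L(f)\to\min\{\lambda,\tau\},\qquad c_*\sqrt{d/n}\,\operatorname{cost}(f)\to(\tau-\lambda)_+,\qquad \mathcal E(f)\to0 .$$

Ergen and Pilanci (2021) found a soft-thresholding effect for whitened data with $n\le d$. Theorem 4 gives its counterpart for $n\gg d$. The network begins to fit the noise when $\beta$ falls below $c_*\tau\sqrt{nd}$, and this does not affect its limiting test error.

## 5. Comparison with Neural Tangent Kernel

For inputs uniform on the sphere and $n\le d^{2-\delta}$, regression with a rotation invariant kernel asymptotically does no better than the best affine predictor (Ghorbani et al., 2021). This includes the neural tangent kernel. Consider the teacher $|a^Tu|$ with $\|u\|=1$. It has cost $2$ and is at constant distance from every affine function. By Theorem 3, the minimum norm network learns it from $n\gg d$ Gaussian samples while fitting all the noise. The benign overfitting established here thus includes the learning of nonlinear features.

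## 6. Concluding Remarks

A single constant governs the generalization bound, the minimum interpolation norm, and the norm reached in polynomial time. Several questions remain open. Our results give no rate of convergence, and they do not control the untruncated squared error. For a general teacher, Theorem 2 fits the noise efficiently but does not find the teacher efficiently. Finally, Lemma 2 cannot hold once $n$ exceeds the dimension $d(d+1)/2$ of the symmetric matrices, so larger samples need a different construction.

## Appendix

## A. Results used in the proofs

Besides standard concentration and comparison inequalities (Ledoux and Talagrand, 1991), we use the following results.

**Ground state formula** (Chen and Sen, 2017, Theorem 1). Let $\zeta(q)=\sum_{p=2}^D\gamma_p^2q^p$, and let $H$ be centered Gaussian with covariance $\zeta(u^Tu')$ on the unit sphere of $\mathbb R^N$. Then
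$$\lim_{N\to\infty}\frac{\mathbb E\sup H}{\sqrt N}=\inf_\phi\frac12\int_0^1\Big(\zeta''\phi+\frac1\phi\Big)dq. \tag{4}$$
The infimum is over $\phi(q)=\phi(0)-\int_0^q\alpha$ with $\phi(1)>0$, where $\alpha\ge0$ is nondecreasing, right continuous and integrable.

**Gordon's inequality.** Let $\mathcal X$ be finite, let $h:\mathcal X\to\mathbb R^p$, and let $E_x\subset\mathbb R^m$ be closed sets. For independent standard Gaussian $G\in\mathbb R^{m\times p}$, $g\in\mathbb R^m$ and $g'\in\mathbb R^p$,
$$\mathbb P\big(\exists x:\ Gh(x)\in E_x\big)\le2\,\mathbb P\big(\exists x:\ \operatorname{dist}(\|h(x)\|g,\,E_x)\le h(x)^Tg'\big). \tag{5}$$
This is the Gaussian min-max theorem (Gordon, 1985; see also Koehler et al., 2021) applied to $\min_{x,\,r\in E_x}\max_{\|v\|=1}v^T(Gh(x)-r)$, after exhausting each $E_x$ by compact sets. It requires no convexity.

**Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). For any norm $\|\cdot\|_\circ$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|_\circ/t)^2)$ balls of $\|\cdot\|_\circ$-radius $t$ with centers in the Euclidean unit ball.

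## B. Proofs of the main results

### B.1 Proofs for the results in Section 2

**Proof of Lemma 1.** We have $1-q^p\le p(1-q)$ on $[-1,1]$. The Sudakov–Fernique inequality therefore gives $\mathbb E\sup H\le\sqrt{N\sum_pp\gamma_p^2}$ for any coefficients. Write $H=\sum_p\gamma_pH_p$ with independent processes $H_p$ of covariance $q^p$. It follows that $N^{-1/2}\mathbb E\sup H$ is $1$-Lipschitz in $\gamma$ for the norm $(\sum_pp\gamma_p^2)^{1/2}$.

The admissible sequences are totally bounded in this norm, because
$$(1-e^{-1})\sum_{p>D}p\gamma_p^2\le\int_{1-1/D}^1\zeta''\le CD^{-1/2}.$$
Truncation preserves admissibility, so it suffices to treat one admissible polynomial.

The function $1/\nu=\sqrt{2\pi}(1-q^2)^{1/4}$ is concave and nonincreasing. Hence $\phi=1/\nu+\varepsilon$ is allowed in (4), and it gives a value at most $c_*+\frac\varepsilon2\int_0^1\nu^2$. Let $\varepsilon\to0$. ∎

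**Proof of Lemma 2.** Define
$$\Phi(v)=\max_{S\in\mathcal S_K}\sum_iv_i(\bar a_i^TS\bar a_i-1)\ge0,\qquad \bar\Phi(v)=\mathbb E\,\Phi(v).$$
By separation of convex sets, it suffices to prove $\Phi(v)\ge v^T\Delta$ for all $v$ and all admissible $\Delta$.

As a function of one coordinate $v_i$, $\bar\Phi$ is convex. By Jensen's inequality it is smallest at $v_i=0$, since $\mathbb E\,\bar a_i^TS\bar a_i=1$. So moving coordinates toward zero never increases $\bar\Phi$.

*Step 1: flat vectors.* Suppose that $v\ne0$ and $\|v\|_\infty\le\|v\|/\sqrt{Ld}$. Let
$$M=\sum_iZ_i,\qquad Z_i=\frac{\sqrt d\,v_i}{\|v\|}\big(\bar a_i\bar a_i^T-I/d\big).$$
Replace the $Z_i$ one at a time by independent Gaussian matrices with the same covariance. These are multiples of traceless GOE matrices, and their sum obeys the semicircle law on $[-2,2]$.

For symmetric $B$ and $Z$, the third derivative of $t\mapsto d^{-1}\operatorname{tr}(B+tZ-zI)^{-1}$ is at most $6|\operatorname{Im}z|^{-4}d^{-1}\operatorname{tr}|Z|^3$ in modulus. The replacements therefore change the expected Stieltjes transform by $O_z(L^{-1/2})$ in total. Resampling $\bar a_i$ changes the transform by $O_z(|v_i|/(\sqrt d\|v\|))$, so its variance is $O_z(1/d)$. Thus the spectral distribution of $M$ tends in probability to the semicircle law whenever $d,L\to\infty$.

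Take for $S$ the projector on the top $\lceil d/K\rceil$ eigenvectors of $M$, scaled to have trace $d$. We can then fix $K\ge2$ and $L\ge1$ so that, for large $d$ and all such $v$,
$$\bar\Phi(v)\ge(2-\varepsilon/2)\sqrt d\,\|v\|. \tag{6}$$

*Step 2: general vectors.* If $v$ has more than $Ld$ nonzero entries, choose $t>0$ with $\sum_i\min\{v_i^2/t^2,1\}=Ld$, and let $v'$ be $v$ clipped to $[-t,t]$. Otherwise put $v'=0$. Then (6) holds for $v'$, and $v''=v-v'$ has at most $Ld$ nonzero entries.

Some set $J$ of at most $\lfloor d/2\rfloor$ entries of $v''$, all of one sign, has $\|v''_J\|_1\ge\|v''\|_1/(6L)$. Let $\Pi$ project on the span of $\{\bar a_i\}_{i\in J}$. The matrices
$$I\pm\Big(\Pi-\frac{\operatorname{tr}\Pi}{d-\operatorname{tr}\Pi}(I-\Pi)\Big)$$
belong to $\mathcal S_K$, which shows that $\Phi(v''_J)\ge\|v''_J\|_1$. By monotonicity,
$$\bar\Phi(v)\ge\max\big\{(2-\varepsilon/2)\sqrt d\,\|v'\|,\ \|v''\|_1/(6L)\big\}. \tag{7}$$
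For small $\eta_0$ there is therefore a constant $c>0$ such that
$$v^T\Delta\le(2-\varepsilon)\sqrt d\,\|v'\|+\eta_0\|v''\|_1\le(1-c)\,\bar\Phi(v). \tag{8}$$

*Step 3: uniformity.* Let $J$ now index the $s=\lfloor d/\log^2d\rfloor$ entries of $v$ of largest magnitude. We have $\|v''_{J^c}\|\le\|v''\|_1/\sqrt s$, so (7) gives
$$\|v\|+\|v_J\|_1+\sqrt s\,\|v_{J^c}\|\le C\,\bar\Phi(v). \tag{9}$$

Condition on $(\bar a_i)_{i\in J}$. Then $\Phi(v)$ is $2K\|v_{J^c}\|$-Lipschitz in the other samples. Apply concentration on a product of spheres and a union bound over a $d^{-3}$-net of unit vectors $v$. With high probability, at every net point,
$$\big|\Phi(v)-\mathbb E[\Phi(v)\mid\bar a_J]\big|\le C\|v_{J^c}\|\sqrt{\frac{n\log d}{d}}\le\frac{C\,\bar\Phi(v)}{\sqrt{\log d}} .$$

With high probability, every $s$ of the $\bar a_i$ form a matrix with singular values $1+O(\sqrt{s\log n/d})=1+o(1)$. By the polar decomposition, these vectors are then within $o(1)$ of orthonormal vectors. Making this replacement on $J$ changes $\Phi(v)$ by $o(1)\|v_J\|_1$. Off this event, a replacement by any orthonormal vectors changes it by at most $2K\|v_J\|_1$.

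After the replacement, the conditional expectation is nonrandom by rotation invariance. So on the event above, $\mathbb E[\Phi(v)\mid\bar a_J]=\bar\Phi(v)+o(1)\|v_J\|_1$.

By (9), $\Phi=(1+o(1))\bar\Phi$ uniformly on the net. Both functions are $K\sqrt n$-Lipschitz and $\bar\Phi\ge1/C$ on the unit sphere, so this extends to all $v$. Now (8) completes the proof. ∎

### B.2 Proofs for the results in Section 3

**Proof of Theorem 1.** Fix $B>0$, and put $P=B\sqrt{n/d}$. Fix a bounded, smooth, $1$-Lipschitz function $\psi$ with bounded derivatives and $\psi(0)=0$. Let $\rho=\psi^2$, and define
$$R(f)=\mathbb E\,\rho(f(a)-\xi),\qquad \widehat R(f)=\frac1n\sum_i\rho(f(a_i)-\xi_i).$$
We will prove that, uniformly over networks with $\operatorname{cost}(f)\le P$ and $\sum_i(f(a_i)-\xi_i)^2\le n(\tau^2+1)$,
$$\sqrt{R(f)}\le\sqrt{\widehat R(f)}+c_*B+o_P(1). \tag{10}$$

To see that this suffices, take $|\psi(r)|\ge\min\{|r|,M_0\}$. For any $\varepsilon>0$ and large $M_0$,
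$$\mathbb E\,\rho(t-\xi)\ge\tau^2+\min\{t^2,1\}-\varepsilon\quad\text{for all }t\in\mathbb R.$$
This follows from Chebyshev's inequality for large $|t|$ and from Dini's theorem on the remaining interval. Apply (10) to $f-f_\star$, with $B$ in a fine finite grid, and use $\rho(r)\le r^2$. Networks with larger cost or training error satisfy the theorem trivially, since $\mathcal E\le1$.

We now prove (10). Fix $\varepsilon>0$. The constants $\delta,\Lambda,\chi,\theta,\omega$ below are chosen in this order and do not depend on $d$.

*Step 1: reduction to a few families.* With high probability, $\|A\|\le2\sqrt n$ and $\sum_i\xi_i^2\le4\tau^2n$. On this event we approximate $f$ in the norm $(\mathbb Ef(a)^2+\frac1n\sum_if(a_i)^2)^{1/2}$. Both $\sqrt R$ and $\sqrt{\widehat R}$ are $1$-Lipschitz in this norm, and a neuron is $3$-Lipschitz in each of $u$ and $b$.

Use $(z)_+=z+(-z)_+$ to write $f$ as an affine function plus $\sum_jw_j(a^Tu_j-b_j)_+$, where $\|u_j\|=1$, $b_j\ge0$ and $\sum_j|w_j|\le P$. The affine part has slope at most $P$. Its intercept is $O(P)$ by the bound on the training error. After adding cancelling pairs of neurons, we may assume that $\sum_j|w_j|=P$.

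Let $\delta=\min\{\varepsilon,1\}$ and $k=\lceil P^2/\delta^2\rceil$. Then $k\to\infty$, $kd=O(n)$ and $k=o(d)$. Sampling $k$ neurons with probabilities $|w_j|/P$ shows that, up to an error $3\delta$, we may take exactly $k$ neurons with $w_j=\pm P/k$. Lowering all thresholds $b_j>d$ to $d$ adds an error $o(1)$.

Let $U\in\mathbb R^{k\times d}$ have rows $u_j$, so that $\|U\|_F=\sqrt k$. By the dual Sudakov inequality, $\|U-U_0\|\le\Lambda$ for one of $\exp(Ckd/\Lambda^2)$ fixed matrices $U_0$ with $\|U_0\|_F\le\sqrt k$. Here $\Lambda\ge1$. Round the affine part to a $\delta$-net. Let $V$ be spanned by its slope and by the right singular vectors of $U_0$ with singular values above $\Lambda$. Then $\dim V\le k+1$.

Write $u_j=m_j+x_j$ with $m_j\in V$ and $x_j\perp V$. The matrix $X$ with rows $x_j$ has $\|X\|\le2\Lambda$. Round each $b_j$, and each $m_j$ within the unit ball of $V$, to precision $\delta/P$. Shrink each $x_j$ so that its norm $r_j$ lies on a grid of mesh $\delta/P$. This does not increase $\|X\|$. The total approximation error is $O(\delta)$, and now $\|u_j\|=1+o(1)$.

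A *family* is a choice of $U_0$, the affine part, and all the $w_j,b_j,m_j,r_j$. Its members $f_X$ are indexed by the set $\mathcal X$ of matrices with rows $x_j\perp V$, $\|x_j\|=r_j$ and $\|X\|\le2\Lambda$. The logarithm of the number of families is at most
$$Ckd/\Lambda^2+O(k^2\log d+d\log P)=O(n/\Lambda^2)+o(n).$$
For one family, define
$$\ell(X)=\big(\sqrt{R(f_X)}-c_*B\big)_+^2,\qquad Z=\min_{X\in\mathcal X}\big[\widehat R(f_X)-\ell(X)\big].$$
McDiarmid's inequality gives $\mathbb P(Z<\mathbb EZ-\varepsilon)\le\exp(-2\varepsilon^2n/\|\rho\|_\infty^2)$. For large $\Lambda$, this survives a union bound over all families. Since $\varepsilon$ is arbitrary, (10) follows once we show, uniformly over families, that
$$\mathbb EZ\ge-5\varepsilon-o(1). \tag{11}$$

*Step 2: discretization.* Fix a family and write $a=a_V+a_\perp$. The conditional mean $\mu(a_V)=\mathbb E[f_X(a)\mid a_V]$ does not depend on $X$. The gradient in $a_\perp$ is
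$$\nabla_\perp f_X(a)=X^Tc_X(a),\qquad c_X(a)_j=w_j\mathbf 1\{a^Tu_j>b_j\},\qquad |w_j|\le k^{-1/2}. \tag{12}$$

Let $\mathcal X'\subset\mathcal X$ be a $\chi$-net in operator norm, with $\log|\mathcal X'|\le kd\log(1+4\Lambda/\chi)=O(n)$. If $\|X-X'\|\le\chi$, corresponding indicators in (12) differ with probability $O(\sqrt\chi)$. The Gaussian Poincaré inequality, conditional on $a_V$, then gives
$$\|f_X-f_{X'}\|_{L^2}\le\chi+C\Lambda\chi^{1/4}.$$

For a fixed threshold, consider differences of two neurons whose weights have norm at most $2$ and are $\chi$-close. Dudley's bound shows that their Rademacher complexity is at most $C\chi\sqrt{\log(1/\chi)\,d/n}$. By symmetrization and contraction,
$$\mathbb E\sup_{\|X-X'\|\le\chi}\frac1n\sum_i|f_X(a_i)-f_{X'}(a_i)|\le\chi+C\Lambda\chi^{1/4}+CB\chi\sqrt{\log(1/\chi)} .$$
For small $\chi$, restricting the minimum in $Z$ to $\mathcal X'$ therefore changes $\mathbb EZ$ by at most $\varepsilon$.

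*Step 3: the conditional covariance is nearly constant on finitely many cells.* Put $G_X=f_X(a)-\mu(a_V)$. Let $a^t=a_V+ta_\perp+\sqrt{1-t^2}\,a'_\perp$, where $a'$ is an independent copy of $a$. Define
$$\Gamma_{XX'}(a)=c_{X'}(a)^TX'X^T\int_0^1\mathbb E_{a'}\,c_X(a^t)\,dt,\qquad\text{so that}\quad|\Gamma_{XX'}|\le4\Lambda^2 .$$
For smooth Lipschitz $F$ on $\mathbb R^{\mathcal X'}$, the Gaussian covariance identity reads
$$\mathbb E[G_XF(G)\mid a_V]=\sum_{X'}\mathbb E[\Gamma_{XX'}\,\partial_{X'}F(G)\mid a_V]. \tag{13}$$
In particular, $\mathbb E[\Gamma_{XX'}\mid a_V]=\mathbb E[G_XG_{X'}\mid a_V]$.

Let $M$ have rows $m_j$. Let $V_0\subset V$ be spanned by its right singular vectors with singular values above $\kappa\sqrt k$, so that $\dim V_0\le\kappa^{-2}$. Write $a_0$ for the projection of $a$ on $V_0$. Divide a large cube in $V_0$ into $J$ equal cubes, called inner cells, and call its complement the outer cell. Set
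$$C_c(X,X')=\mathbb E[G_XG_{X'}\mid a_0\in c]$$
for inner cells $c$, and $C_c=0$ for the outer cell. Let $c(a)$ be the cell containing $a_0$.

We claim that for any $\omega>0$ one can choose $\kappa$, and boundedly many inner cells of diameter at most $\omega$, so that for large $d$
$$\sup_{X,X'}\ \mathbb E\,\big|\Gamma_{XX'}(a)-C_{c(a)}(X,X')\big|\le\omega. \tag{14}$$
Replace the indicators in (12) by ramps of width $h$. This changes $\Gamma_{XX'}$ by $O(\Lambda^2\sqrt h)$ in $L^1$. The smoothed kernel has derivative at most
$$C\Lambda^2h^{-1}k^{-1/2}(\|Me\|+2\Lambda)$$
in any unit direction $e$. This is $O(\Lambda^2/h)$ for every $e$, and $O(\Lambda^2\kappa/h)+o(1)$ for $e\perp V_0$.

By the Poincaré inequality, the smoothed kernel is within $O(\Lambda^2\kappa/h)+o(1)$ in $L^2$ of a bounded $O(\Lambda^2/h)$-Lipschitz function of $a_0$. Choose $h$ small, then $\kappa$ small, then the cube large and the cells small. Since conditional expectation is an $L^1$ contraction, (14) follows.

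*Step 4: Gaussian replacement.* Put $o_i=\mu(a_{i,V})-\xi_i$, so that $f_X(a_i)-\xi_i=o_i+G_{i,X}$. Given all $a_{i,V}$ and $\xi_i$, let $\widetilde G_i$ be fresh independent centered Gaussian vectors with covariances $C_{c(a_i)}$. Define
$$\widetilde Z=\min_{X\in\mathcal X'}\Big[\frac1n\sum_i\rho(o_i+\widetilde G_{i,X})-\ell(X)\Big].$$

In both models, replace the minimum by the soft minimum $-\frac1{\theta n}\log\sum_X\exp(-\theta n[\,\cdot\,])$. Since $\log|\mathcal X'|=O(n)$, a large constant $\theta$ makes each error at most $\varepsilon$.

Now exchange $G_i$ for $\widetilde G_i$, one sample at a time. Up to a term that does not involve sample $i$, the soft minimum is
$$F(G)=-\frac1{\theta n}\log\sum_X\pi(X)\,e^{-\theta\rho(o_i+G_X)},$$
where $\pi$ is a probability vector independent of that sample. Since $\rho,\rho',\rho''$ are bounded,
$$|\partial_X\partial_{X'}F|\le\frac{C_\theta}{n}\big(\pi(X)\mathbf 1\{X=X'\}+\pi(X)\pi(X')\big).$$
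By (13) and Gaussian integration by parts,
$$\frac{d}{dt}\,\mathbb EF\big(\sqrt t\,G_i+\sqrt{1-t}\,\widetilde G_i\big)=\frac12\sum_{X,X'}\mathbb E\Big[\big(\Gamma_{XX'}(a_i)-C_{c(a_i)}(X,X')\big)\,\partial_X\partial_{X'}F\Big].$$
By (14) and the independence of $\pi$, this is at most $C_\theta\omega/n$ in absolute value. Summing over $i$ and taking $\omega$ small gives
$$\mathbb EZ\ge\mathbb E\widetilde Z-4\varepsilon. \tag{15}$$
The same interpolation for a single $X$ gives
$$\big|R(f_X)-\mathbb E\,\rho(o_1+\widetilde G_{1,X})\big|\le\|\rho''\|_\infty\,\omega. \tag{16}$$

*Step 5: the Gaussian width.* Let $H_c$ be independent centered Gaussian processes with covariances $C_c$. We claim that
$$\max_{X\in\mathcal X'}\Big(\sum_cH_c(X)^2\Big)^{1/2}\le\big(c_*B+\omega B+o_P(1)\big)\sqrt n. \tag{17}$$

Fix a unit vector $(t_c)$ indexed by the inner cells, and let $\mathbb Q=\sum_ct_c^2\operatorname{Law}(a\mid a_0\in c)$. Under $\mathbb Q$, the component of $a$ orthogonal to $V_0$ is still standard Gaussian and independent of $a_0$. The process $\sum_ct_cH_c(X)$ has the law of the isonormal Gaussian process on $L^2(\mathbb Q)$ evaluated at $\Pi f_X$. Here $\Pi=I-\mathbb E[\,\cdot\mid a_V]$ is an orthogonal projection, and it annihilates the affine part of $f_X$.

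For fixed $a_0$, expand each neuron in Hermite polynomials of the remaining coordinates. Let $\tilde u_j$ be the projection of $u_j$ on $V_0^\perp$. Its norm does not depend on $X$. The projection $\Pi$ removes the terms of degree zero. We bound the expected suprema of the other terms separately.

- *Degree at least two.* By the Sudakov–Fernique inequality, we may omit $\Pi$. The process of neuron $j$, indexed by $\tilde u_j/\|\tilde u_j\|$, then has covariance $\|\tilde u_j\|^2\zeta_j(q)$. Here $\zeta_j$ is an average over $a_0$ of the kernels in (2), with their terms of degree zero and one removed. So $\zeta_j''\le\nu^2$. By Lemma 1, the sum over neurons contributes at most $P(c_*+o(1))\sqrt d=(c_*B+o(1))\sqrt n$.

- *Degree one.* After applying $\Pi$, the term of neuron $j$ is $\varphi_j(a_0)\,x_j^Ta$, where $\varphi_j(a_0)=\mathbb P(a^Tu_j>b_j\mid a_0)$. The function $\varphi_j$ does not depend on $X$, and $r_j\varphi_j$ is $1$-Lipschitz because $r_j\le\|\tilde u_j\|$. Replacing each $\varphi_j$ by its value at the center of the cell therefore costs at most $P\omega\sqrt d=\omega B\sqrt n$. The resulting sum over $j$ lies in a fixed space of dimension at most $Jd$ and has norm at most $2\Lambda$. It contributes at most $2\Lambda\sqrt{Jd}=o(\sqrt n)$.

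The process $\sum_ct_cH_c$ has variance at most $4\Lambda^2$, so its supremum is within $o_P(\sqrt n)$ of its mean. Taking arbitrarily fine finite nets of vectors $(t_c)$ proves (17).

*Step 6: Gordon's inequality.* Condition on the $o_i$ and the cells of the samples. Write $C_c(X,X')=h_c(X)^Th_c(X')$, and let $s_c(X)=\|h_c(X)\|\le2\Lambda$. The values $\widetilde G_{i,X}$ for the samples in cell $c$ are a standard Gaussian matrix times $h_c(X)$.

Apply (5) to one cell at a time, conditioning on the randomness of the others. This bounds $\mathbb P(\widetilde Z\le-\varepsilon)$ by $2^{J}$ times the probability that some $X\in\mathcal X'$ and $z\in\mathbb R^n$ satisfy
$$\frac1n\sum_i\rho(o_i+z_i)\le\ell(X)-\varepsilon,\qquad \|z_c-s_c(X)g_c\|\le H_c(X)\ \text{ for all }c. \tag{18}$$
Here $g\in\mathbb R^n$ is standard Gaussian, and $z_c,g_c$ are the subvectors for cell $c$. Since $\psi$ is $1$-Lipschitz, the second condition implies
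$$\Big(\frac1n\sum_i\rho(o_i+z_i)\Big)^{1/2}\ge\Big(\frac1n\sum_i\rho\big(o_i+s_{c(a_i)}(X)g_i\big)\Big)^{1/2}-\Big(\frac1n\sum_cH_c(X)^2\Big)^{1/2}.$$

The first average on the right depends on $X$ only through a point of $[0,2\Lambda]^J$. By the uniform law of large numbers and (16), it is at least $R(f_X)-O(\omega)-o_P(1)$. Together with (17), this gives
$$\frac1n\sum_i\rho(o_i+z_i)\ge\ell(X)-O(\sqrt\omega)-o_P(1).$$
For small $\omega$, the event (18) thus has probability $o(1)$. Since $J$ and $\widetilde Z$ are bounded, $\mathbb E\widetilde Z\ge-\varepsilon-o(1)$. All estimates are uniform over families, so (15) gives (11). ∎

**Proof of Theorem 2.** We obtain the factor $1+O(\varepsilon)$ for $\varepsilon<1/10$, which suffices. Take $K,\eta_0$ from Lemma 2. Choose $T$ so that
$$(1-\varepsilon)c_*\le\frac1T\sum_{t<T}\nu(t/T)\le c_* .$$
With high probability, the conclusion of Lemma 2 holds, and so do the following bounds:

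- $\|A\|\le2\sqrt n$;
- $\|a_i\|=\sqrt d+O(\sqrt{\log d})$ for all $i$;
- $|\bar a_i^Ta_l|=O(\sqrt{\log d})$ for all $l\ne i$.

Fix such an $A$. Let $\mathcal R=\{r:\|r\|\le\sqrt d,\ \|r\|_\infty\le\eta\}$, and run Algorithm 1 on some $r\in\mathcal R$. Implied constants below may depend on $T$ and $K$, but not on $\eta$ or $r$.

We have $\|\Delta_t\|_\infty=O(\eta)$, so Lemma 2 applies for small $\eta$. The convex function $\sum_i(\bar a_i^TS\bar a_i-1-\Delta_{t,i})^2$ then has minimum zero on $\mathcal S_K$. Projected gradient descent finds $S_t$ in polynomial time.

*Resets are rare.* Let $g\sim N(0,1)$. A direct integration gives $\mathbb E\,p_{1-q}(\sqrt q\,g)^2=\nu(q)^2$. Fix $t<T$, and for $l\le t$ define
$$\phi_l(z)=\mathbb E\,h_t\big(z+\sqrt{(t-l)/T}\,g\big)^2 .$$
Then $\phi_0(0)=1$, $\phi_t=h_t^2$, and the $\phi_l$ have bounded derivatives. Given the past, the increment of $z_{l,i}$ is centered Gaussian with variance $(1+O(\eta))/T$. So each step changes the conditional mean of $\phi_l(z_{l,i})$ by $O(\eta)$. In particular,
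$$\mathbb E\,h_t(z_{t,i})^2=1+O(\eta). \tag{19}$$

Let $F_l=d^{-1}\sum_ir_i^2\phi_l(z_{l,i})$. Then $F_0\le1$, and the conditional drift is $O(\eta)$ per step. By the Poincaré inequality, the conditional variance of each step is at most
$$O\Big(\frac1{d^2}\cdot\frac nd\sum_ir_i^4\Big)=O\Big(\frac{\eta^2n}{d^2}\Big)=o(1).$$
A reset at time $t$ requires $F_t>1+\varepsilon$. For small $\eta$, it therefore has probability $o(1)$.

*The mean output.* Let $\Psi(z,s)=\mathbb E(z+\sqrt s\,g)_+$, so that $\partial_s\Psi=p_s(z)/2$. Given the past, the mean of $\Psi(z_{t+1,i},1-(t+1)/T)$ is
$$\Psi\Big(z_{t,i},\ 1-\frac tT+\frac{\Delta_{t,i}+O(1/d)}T\Big).$$
Expand to first order and sum over $t$. Using (19) and the bound on resets, we get
$$\begin{aligned}\mathbb E(z_{T,i})_+-\frac1{\sqrt{2\pi}}&=\sum_{t<T}\frac{\mathbb E[\Delta_{t,i}\,p_{1-t/T}(z_{t,i})]}{2T}+O(r_i^2+1/d)\\&=(1-\varepsilon)\,r_i\Big(\frac1T\sum_{t<T}\nu(t/T)+O(\eta)+o(1)\Big)+O(1/d).\end{aligned}$$
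For small $\eta$, this differs from $c_*r_i$ by at most $3\varepsilon c_*|r_i|+O(1/d)$.

*One round.* Draw $N=d^5$ independent neurons $u^{(1)},\dots,u^{(N)}$ and set
$$f_r(a)=\frac1{c_*}\Big(\frac1N\sum_l(a^Tu^{(l)})_+-\frac1{\sqrt{2\pi}}\Big).$$
We have $\mathbb E\|u_T\|^2=1$, $\mathbb Ez_{T,i}^2\le2$, and $a_i^Tu_T=z_{T,i}\|a_i\|/\sqrt d$. By Chebyshev's inequality, with probability $1-O(d^{-2})$,
$$\operatorname{cost}(f_r)\le\frac{1+\varepsilon}{c_*},\qquad |f_r(a_i)-r_i|\le3\varepsilon|r_i|+O\Big(\sqrt{\frac{\log d}d}\Big)\quad\text{for all }i.$$
Since $n\log d=o(d^2)$, it follows that $r-f_r(A)\in4\varepsilon\mathcal R$.

*Exact interpolation.* Let $s=\max\{\|y\|/\sqrt d,\|y\|_\infty/\eta\}$, which we may assume is positive. Apply one round to $y/s$, and repeat on the rescaled residual for $d$ rounds in all. With probability $1-O(1/d)$, the total cost is at most
$$\frac{s\,(1+\varepsilon)}{(1-4\varepsilon)\,c_*},$$
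and the residual lies in $(4\varepsilon)^ds\,\mathcal R$.

The neuron $(a^T\bar a_i-\|a_i\|/2)_+$ equals $\|a_i\|/2$ at $a_i$ and vanishes at every other sample. These $n$ neurons remove the residual exactly, at cost $o(s)$. ∎

**Proof of Theorem 3 and Corollary 1.** Write $t(f)=c_*\sqrt{d/n}\operatorname{cost}(f)$. The noise vector has Euclidean norm $(\tau+o_P(1))\sqrt n$ and largest entry $o_P(\sqrt{n/d})$. Since Theorem 2 holds for every $\varepsilon$, some network $f_\xi$ interpolates the noise with $t(f_\xi)\le\tau+o_P(1)$. Then $f_\star+f_\xi$ is feasible for (1), which gives the upper bound on $P^*$.

By Theorem 1, every interpolant satisfies $\sqrt{\tau^2+\mathcal E(f)}\le t(f)+o_P(1)$. This gives both the lower bound on $P^*$ and the bound on $\mathcal E(f)$. When $f_\star=0$, the labels are the noise vector, so Theorem 2 and the value of $P^*$ prove the corollary. ∎

### B.3 Proofs for the results in Section 4

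**Proof of Theorem 4.** Put $\lambda_n=\beta/(c_*\sqrt{nd})$. The objective (3), divided by $n$, is $\frac12\widehat L^2+\lambda_nt$. By Theorem 1, every network satisfies $\widehat L+t\ge\tau-o_P(1)$.

Suppose first that $\lambda>0$. On the set $\{L\ge0,\ t\ge0,\ L+t\ge\tau\}$, the function $\frac12L^2+\lambda t$ has compact sublevel sets and the unique minimizer $(\min\{\lambda,\tau\},(\tau-\lambda)_+)$. The network $f_\star+(1-\lambda/\tau)_+f_\xi$ attains this minimum up to $o_P(1)$. Hence the pair $(\widehat L,t)$ of any minimizer of (3) converges to that point.

If $\lambda=0$, comparison with $f_\star+f_\xi$ gives $\frac12\widehat L^2+\lambda_nt\le\lambda_n(\tau+o_P(1))$. So $\widehat L\to0$ and $t\to\tau$.

In both cases $\widehat L+t\to\tau$, and Theorem 1 gives $\mathcal E(f)\to0$. ∎
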